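# Sharp Sample Complexity Bounds for Equivariant Binary Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a Gaussian circulant matrix form the orbit of one random vector under a cyclic group. We study how well matrices of this kind embed the whole unit sphere into the Hamming cube, for an arbitrary group action. With $L$ orbits the distortion is $O(\sqrt{\kappa/L})$, where $\kappa$ is an explicit function of the dimensions and multiplicities of the irreducible representations. The bound has no logarithmic loss and extends to general pointwise nonlinearities. It is attained whenever $\kappa\ge32$, and binary and linear distortion then have the same order. For arrays of $B\times B$ circulant blocks, $k\sim\delta^{-2}(n+B\log B)$ bits give distortion $\delta$ in $\mathbb R^n$. For $\delta\ge n^{-1/4}$, no shift-equivariant map of any kind can use fewer, up to a power of $\log(1/\delta)$. The choice $B\sim n/\log n$ embeds the entire sphere with $O(\delta^{-2}n)$ bits at a cost of $O(\log n)$ operations per bit. Thus fast binary embedding is possible in the linear regime, which answers a question of Oymak.

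## 1 Introduction

A binary embedding replaces unit vectors by bit strings from which their angles can be read. A map $\Phi$ into $\{\pm1\}^k$ has distortion $\delta$ on a set $\mathcal S\subseteq\mathbb S^{n-1}$ if
$$\big|k^{-1}\|\Phi(x),\Phi(y)\|_H-\operatorname{ang}(x,y)\big|\le\delta\qquad\text{for all }x,y\in\mathcal S .$$
Here $\|\cdot,\cdot\|_H$ is the Hamming distance and $\operatorname{ang}$ is the angle divided by $\pi$. The usual choice is $\Phi(x)=\operatorname{sgn}(Ax)$, with $\operatorname{sgn}(0)=1$. If $A$ has independent Gaussian entries, then $k\sim\delta^{-2}\log N$ bits suffice for $N$ points, and $k\sim\delta^{-2}n$ bits suffice for the whole sphere [4]. Each bit costs $n$ operations, which is the reason for replacing $A$ by a circulant matrix [19].

Oymak [14] analyzed a randomized circulant embedding with $k\sim\delta^{-3}\log N$ in the range $\log N\lesssim n^{1/3}$. He asked whether fast embedding survives in the linear regime $k\sim\log N\sim n$, and whether it extends to continuous sets and other nonlinearities. Behind these questions is the expectation that a structured matrix should work for nonlinear embedding whenever it works for linear embedding.

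In this work we prove a sharp form of this expectation on the whole sphere. Our matrices are built as follows.

- $G$ is a compact group acting orthogonally on $\mathbb R^n$.
- $h_1,\dots,h_L\in\mathbb R^n$ are independent standard Gaussian vectors, called generators.
- The rows are the vectors $gh_j$. We write $\mu$ for the distribution of a uniformly chosen row, given the generators.

For finite $G$ this is a matrix $A$ with $k=L|G|$ rows. Dense Gaussian matrices, stacks of circulants, multichannel convolutions and stacks of Gaussian randomized Hadamard transforms are all of this form.

The difficulty is that individual points need not concentrate well. A sinusoid sees only $2L$ of the Gaussian variables in a stack of $L$ circulants. A union bound over a net of the sphere would therefore require $L\gtrsim n$.

**Contributions:** We have two sets of results. The first determines the distortion of Gaussian orbits up to absolute constants, with an upper bound that covers general nonlinearities. It implies that circulant blocks of size $n/\log n$ match the dense Gaussian bit count for the sphere. The second is a lower bound for all shift-equivariant maps, whether or not they have the form $\operatorname{sgn}(Ax)$. It shows that full-length circulant structure costs a factor $\log n$ that no choice of filters or architecture can remove.

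### 1.1 Related Literature

Earlier results fall into three groups.

• **Sets of low complexity.** Fast binary embeddings of finite sets are studied in [7, 14, 18, 19], and recent one-bit estimators appear in [10, 16]. Dirksen, Mendelson and Stollenwerk [6] combine a double circulant matrix with random thresholds. They obtain the optimal bit count when $\log N\lesssim\delta^2n/\operatorname{polylog}(n)$, and lose polylogarithmic factors on infinite sets. Mahabadi, Silwal and Wagner [12] use the Brascamp–Lieb inequality to prove near-Gaussian concentration of Fastfood features on a fixed pair.

• **The whole sphere.** The closest work is that of Cherapanamjeri and Nelson [5]. They treat a Lipschitz function of one linear form, for a stack of $L\gtrsim\delta^{-2}\log^5(n/\delta)$ randomized Hadamard transforms. Theorem 2.3 reduces this to $L\gtrsim\delta^{-2}\log n$, which is the order of their lower bound. It also allows discontinuities, several linear forms and any group. From [5] we take the idea of exposing the large spectral components of a vector first.

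• **Linear properties of orbits.** Representation dimensions govern the norm of Gaussian Cayley matrices [3], and restricted isometries from orbits are studied in [9]. Over finite fields, Meshulam and Wigderson [13] relate expansion by a few orbits to the number of irreducible representations of each dimension. Our parameter $\kappa$ is of the same nature.

Our proof also borrows several tools. Bounding selection bias by mutual information comes from [15], and a multiscale version is in [2]. Lehec [11] derived Brascamp–Lieb and transport inequalities from Föllmer's drift. Spreading a drift over the remaining time of a martingale appears in [8]. Alon's rank bound [1] was applied to binary embedding in [18].

## 2 Main results

Decompose the complexified action on $\mathbb C^n$ into inequivalent irreducible representations $\pi_1,\dots,\pi_r$. Let $\pi_i$ have dimension $d_i$ and multiplicity $m_i\ge1$, ordered so that $d_1\le\dots\le d_r$.

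**Definition 2.1.** The complexity of the action is
$$\kappa=\max_{1\le i\le r}\frac{d_i+m_i+\log i}{d_i}.$$

| Action | $\kappa$ |
|---|---|
| Trivial group (dense Gaussian matrix) | $n+1$ |
| Regular action of an abelian group (circulant, Hadamard) | $2+\log n$ |
| Simultaneous cyclic shift of $m$ blocks of length $B$ | $1+m+\log B$ |
| Any irreducible action | at most $3$ |
| Regular action of a nonabelian finite simple group | $O(1)$, by [3, Lemma 9] |

The binary and linear distortions are
$$\Delta=\sup_{x,y\in\mathbb S^{n-1}}\big|\mu\{a:\operatorname{sgn}\langle a,x\rangle\ne\operatorname{sgn}\langle a,y\rangle\}-\operatorname{ang}(x,y)\big|,\qquad
\Delta_{\rm lin}=\sup_{x\in\mathbb S^{n-1}}\Big|\int\langle a,x\rangle^2d\mu-1\Big| .$$
For finite $G$, $\Delta$ is the distortion of $\operatorname{sgn}(Ax)$ on the sphere. Constants in this section are absolute unless indicated otherwise.

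**Theorem 2.2.** For every action and every $u>0$, with probability at least $1-2e^{-u}$,
$$\Delta\le C\sqrt{\frac{\kappa+u/d_1}{L}} .$$
If $\kappa\ge32$, or if the action is the regular action of a finite group of order at least $C$, then
$$\mathbb E\,\Delta\ \asymp\ \mathbb E\min\{1,\Delta_{\rm lin}\}\ \asymp\ \min\{1,\sqrt{\kappa/L}\}.$$

The lower bound needs some hypothesis, since $\Delta=0$ for $G=O(n)$. The upper bounds are special cases of the next theorem, in which $\gamma$ is the standard Gaussian measure.

**Theorem 2.3.** Let $0\le p_0\le p$ and $f(y)=\psi(y)\,\mathbf 1\{y_1\ge0,\dots,y_{p_0}\ge0\}$ on $\mathbb R^p$, where
$$|\psi(0)|\le1,\qquad|\psi(y)-\psi(y')|\le(1+\|y\|+\|y'\|)\|y-y'\|.$$
Let $u>0$ and suppose that $\varepsilon^2:=(\kappa+u/d_1)/L\le1$. With probability at least $1-2e^{-u}$,
$$\Big|\int f(X^{\mathsf T}a+b)\,d(\mu-\gamma)(a)\Big|\le C_p\,\varepsilon$$
for all $\|b\|\le1$ and all $X\in\mathbb R^{n\times p}$ whose columns have norm at most one, with equality for the first $p_0$ columns.

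For instance, $\psi(y)=|y|$ gives an equivariant embedding of $\ell_2^n$ into $L_1(\mu)$ with distortion $1+\delta$ from $C\delta^{-2}\kappa$ orbits. ReLU kernels, quantizers and quadratic samples are covered as well.

**Corollary 2.4 (Linear regime).** Let $A$ be an $L\times m$ array of independent $B\times B$ Gaussian circulant matrices, with $n=mB$ and $k=LB$. Let $0<\delta<1$ and
$$k\ge C\delta^{-2}(n+B\log B).$$

1. With probability at least $1-1/n$, the map $\operatorname{sgn}(Ax)$ has distortion $\delta$ on $\mathbb S^{n-1}$.
2. If $B\asymp n/\log n$ is a power of two, then $k\asymp\delta^{-2}n$ is allowed, and $Ax$ can be computed in $O(k\log n)$ operations. Any dimension can be brought to this form by zero padding.
3. Suppose the halfspaces $\{a:\langle a,x\rangle\ge0\}$, $x\in\mathcal S$, have VC dimension at most $v$, where $v\ge1$. On the event in part 1, a uniform sample of $C\delta^{-2}v$ rows gives distortion $2\delta$ on $\mathcal S$ with probability at least $1-e^{-v}$.

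**Proof.** For part 1, apply Theorem 2.2 with $u=\log(2n)\le\kappa$. Computing $Ax$ takes $m+L$ Fourier transforms and $mL$ entrywise products of length $B$, which gives part 2. Symmetric differences of the halfspaces in part 3 have VC dimension $O(v)$, so the VC inequality [17, Chapter 8] and bounded differences apply to independent samples from $\mu$. ∎

In part 3 one can take $v=\log_2N$ for any $N\ge2$ points, with no upper restriction on $N$. For $s$-sparse vectors one can take $v=Cs\log(en/s)$.

Our last result shows that both terms of $n+B\log B$ are necessary. Let $s_t$ shift every block of length $B$ cyclically by $t$ positions.

**Theorem 2.5.** Let $n=mB$, $k=LB$ and $n^{-1/4}\le\delta\le c$. Let $\Phi:\mathbb S^{n-1}\to\{\pm1\}^k$ be any map of distortion $\delta$ such that $\Phi(s_tx)=s_t\Phi(x)$ for all $t,x$. Then
$$k\ge\frac{c\,(n+B\log B)}{\delta^2\log^7(1/\delta)} .$$

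This covers circular convolutional networks of any depth. Applying random signs or a Hadamard transform before such a map does not help, because these send the sphere onto itself.

## 3 Conclusions and Open Problems

For Gaussian orbits with $\kappa\ge32$, taking signs costs only a constant factor over linear embedding of the sphere. There is no barrier for fast embedding at $k\sim\sqrt n$. The price of cyclic symmetry is the term $B\log B$, and shortening the blocks by a logarithmic factor makes it harmless. Several questions remain.

- **Independent modulations:** Our results do not describe the single partial circulant of [14], or stacks with a fresh modulation in each block.
- **Small complexity:** For irreducible actions we only have the upper bound $C/\sqrt L$. The true order depends on the group.
- **Exact optimality:** Can the factor $\log^7(1/\delta)$ in Theorem 2.5 be removed?

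Sections 4–6 prove the upper bounds and Section 7 proves the lower bounds. The plan for the upper bounds is to describe the worst points by a sequence of words, with the badly conditioned components first. A short description cannot bias the generators by much. We measure this bias as a drift and show that a typical row sees little of it.

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the subgaussian norm of the length of a random vector. Relative entropy is $\mathrm{KL}$ and Shannon entropy is $\mathrm{Ent}$. In Sections 4–6, the constants $c,C$ may depend on the number of linear forms ($p$ or $q$) and on nothing else.

## 4 Controlling the Conditioning of an Orbit

Regard $V=\mathbb C^n$ as a real Euclidean space with inner product $\operatorname{Re}x^*v$. Adding independent imaginary parts makes the $h_j$ standard Gaussian in $V$. It does not change $\langle gh_j,x\rangle$ for real $x$, so we may prove Theorem 2.3 in $V$. After a unitary change of basis,
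$$V=\bigoplus_i\mathbb C^{d_i\times m_i},\qquad(gx)_i=\pi_i(g)x_i .$$

A *tuple* $X\in V^q$ is viewed as a real linear map $\mathbb R^q\to V$ with adjoint $X^{\mathsf T}$. Stacking the $i$th components of its columns gives $X_{[i]}\in\mathbb C^{qd_i\times m_i}$. Define a positive semidefinite operator on $V$ by
$$(S(X)v)_i=d_i^{-1}\,v_iX_{[i]}^*X_{[i]} .$$
Schur's orthogonality relations give
$$\mathbb E_g\|X^{\mathsf T}gv\|^2\le\sum_id_i^{-1}\|v_iX_{[i]}^*\|_F^2=\langle v,S(X)v\rangle.\tag{4.1}$$

An *atom* is a pair $(i,e)$ with $e\in\mathbb C^{m_i}$ a unit vector. We identify it with the orthogonal projection $x\mapsto x_iee^*$, which commutes with $G$. Let $P$ be a sum of mutually orthogonal atoms, and let $M\in\mathbb R^{q\times q}$. The formula for the quadratic form in (4.1) shows that
$$S(PX)=PS(X)P,\qquad S(XM)\preceq\|M\|^2S(X),\qquad S\Big(\sum_{j=1}^tX_j\Big)\preceq t\sum_{j=1}^tS(X_j).\tag{4.2}$$
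If $e$ is an eigenvector of $d_i^{-1}X_{[i]}^*X_{[i]}$ with eigenvalue $\lambda$, we call $(i,e)$ an *eigen-atom* of $S(X)$. The projection of $X$ on it has squared Frobenius norm $\lambda d_i$. In particular, $d_1\|S(X)\|\le\|X\|_F^2\le n\|S(X)\|$.

Fix $0<\sigma\le c$ and put
$$K=\log(1/\sigma),\qquad\lambda_l=2^{-l}q/d_1 .$$
Let $\bar l$ be the least $l\ge1$ with $n\lambda_l\le\sigma^4$.

**Definition 4.1 (Codes).** A code consists of a symmetric $q\times q$ matrix $\Gamma$ with entries in $\sigma^2\mathbb Z$, together with words $w_1,\dots,w_{\bar l}$. The word $w_l$ marks level $l$ as *light* or *heavy*. It also contains a possibly empty list of triples $(i,\tilde e,\tilde y)$, where
$$\tilde e\in\sigma^2m_i^{-1/2}\,\mathbb Z[\mathrm i]^{m_i},\quad\|\tilde e\|\le2,\qquad\tilde y\in\sigma^2\lambda_l^{1/2}\,\mathbb Z[\mathrm i]^{qd_i},\quad\|\tilde y\|^2\le C\lambda_ld_i .$$
For each $i$, the vectors $\tilde e$ appearing in the code must be linearly independent.

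To decode, apply Gram–Schmidt to these vectors in order of appearance, obtaining vectors $e'$. Each triple then gives an atom $(i,e')$ and a tuple whose only nonzero stack is $\tilde ye'^*$. Let $P'_l$, $X'_l$ and $n_l$ be the sums over $w_l$ of these atoms, these tuples and the dimensions $d_i$, respectively. Set
$$X'=\sum_lX'_l,\qquad\Sigma'_l=\Gamma-\sum_{j\le l}X_j'^{\mathsf T}X'_j .$$
Thus $P_l'$, $X'_l$ and $\Sigma'_l$ are determined by $\Gamma,w_1,\dots,w_l$.

An *epoch* $E$ is either a single heavy level or a maximal run of consecutive light levels. Put $l(E)=l-1$ if $E=\{l\}$ is heavy, and $l(E)=\max E$ if $E$ is light. Write $X'_E=\sum_{l\in E}X'_l$.

The main result of this section is deterministic.

**Theorem 4.2.** For every tuple $X$ with columns of norm at most $2$, there is a code such that:

1. $\|X-X'\|_F\le\sigma$ and $2\sigma^2I\preceq\Sigma'_{\bar l}\preceq C\sigma^2I$.
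2. There are at most $CK$ epochs, and $\sum_l\lambda_ln_l\le CK$.
3. Every epoch satisfies $S\big(X'_E(\Sigma'_{l(E)})^{-1/2}\big)\preceq18\sum_{l\in E}\lambda_lP'_l$.

### 4.1 A greedy orthogonal decomposition

For a sum $P$ of orthogonal atoms, let $\Sigma(P)=X^{\mathsf T}(I-P)X+\sigma^2I$. Start with $P=0$ and $R=\Sigma(0)$. At each level $l=1,\dots,\bar l$, repeat the following two steps as long as $\|S((I-P)XR^{-1/2})\|>\lambda_l$.

- Add to $P$ an eigen-atom of this operator with the largest eigenvalue.
- If now $\Sigma(P)\not\succeq R/2$, reset $R$ to $\Sigma(P)$.

Mark the level heavy if a reset occurred during it, and light otherwise.

The selected atoms are orthogonal. By induction, those with index $i$ lie in the range of $X_{[i]}^*$, so there are at most $\min\{m_i,qd_i\}$ of them. Let $P_l$ be the sum of the atoms of level $l$, and let $n_l$ be the sum of their $d_i$. Put $X_l=P_lX$, $X_E=\sum_{l\in E}X_l$ and $\Sigma_l=\Sigma(P_1+\dots+P_l)$.

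Each reset at least halves $\det R$, and $\sigma^2I\preceq R\preceq(4q+1)I$. Hence there are at most $CK$ resets and at most $CK$ epochs. Whenever $R$ is set, we have $\|(I-P)XR^{-1/2}\|_F^2\le q$. While $R$ stays fixed, an atom of level $l$ lowers this quantity by more than $\lambda_ld_i$. Therefore $\sum_l\lambda_ln_l\le CK$, which gives part 2.

We claim that every epoch satisfies
$$S\big(X_E\Sigma_{l(E)}^{-1/2}\big)\preceq4\sum_{l\in E}\lambda_lP_l.\tag{4.3}$$
Let $P,R$ have their values at the start of $E$, and put $S_0=S((I-P)XR^{-1/2})$. At the start of any level $l$, the operator being tested has norm at most $\lambda_{l-1}=2\lambda_l$.

If $E=\{l\}$ is heavy, this gives $S(X_lR^{-1/2})=P_lS_0P_l\preceq2\lambda_lP_l$. If $E$ is light, then $R$ does not change during $E$. All its atoms are then eigen-atoms of the same operator $S_0$, and those of level $l$ have eigenvalue at most $2\lambda_l$. Thus $S(X_ER^{-1/2})\preceq2\sum_{l\in E}\lambda_lP_l$. In both cases $\Sigma_{l(E)}\succeq R/2$, so (4.3) follows from (4.2).

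At the end of the procedure, $\|(I-P)X\|_F^2\le\|R\|\,n\lambda_{\bar l}\le C\sigma^4$.

### 4.2 Finalizing the Proof of Theorem 4.2

Fix $i$, and let $U=[e_1\ \dots\ e_t]$ list its atoms in order of selection. Put $Y=X_{[i]}U$. Let $D$ be the diagonal matrix whose $s$th entry is $\lambda_l$ when $e_s$ has level $l$. By (4.3), the $s$th column of $Y$ has squared norm at most $CD_{ss}d_i$.

Since $t\le\min\{m_i,qd_i\}$, Lemma A.1 gives matrices $\tilde U,\tilde Y$ with columns as in Definition 4.1 and
$$\|\tilde U-U\|\le C\sigma^2,\qquad\|(\tilde Y-Y)D^{-1/2}\|\le C\sigma^2\sqrt{d_i}.\tag{4.4}$$
Their columns define the words. We account for the two roundings separately.

**Coefficients.** Define $\tilde X$ by $\tilde X_{[i]}=\tilde YU^*$, and let $\tilde X_E=\sum_{l\in E}P_l\tilde X$. By (4.4) and part 2,
$$S(\tilde X-PX)\preceq C\sigma^4\sum_l\lambda_lP_l,\qquad\|\tilde X-X\|_F^2\le C\sigma^4K.$$
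Since $\Sigma_l\succeq\sigma^2I$, equations (4.2) and (4.3) give
$$S\big(\tilde X_E\Sigma_{l(E)}^{-1/2}\big)\preceq(8+C\sigma^2)\sum_{l\in E}\lambda_lP_l\preceq9\sum_{l\in E}\lambda_lP_l.\tag{4.5}$$

**Directions.** A unit vector in the span of $\tilde e_1,\dots,\tilde e_{s-1}$ has the form $\tilde Uz$ with $z_s=0$ and $\|z\|\le2$. Its inner product with $e_s$ is $e_s^*(\tilde U-U)z=O(\sigma^2)$. Hence the Gram–Schmidt vectors satisfy $\|e'_s-e_s\|\le C\sigma^2$.

Summing (4.5) over the epochs with (4.2) gives $S(\tilde X)\preceq CK\sum_l\lambda_lP_l$. Equivalently, $\tilde Y^*\tilde Y\preceq CKd_iD$ for each $i$. With $U'=[e'_1\ \dots\ e'_t]$, we obtain
$$\|X'-\tilde X\|_F^2=\sum_i\|\tilde Y(U'-U)^*\|_F^2\le CK\sigma^4\sum_l\lambda_ln_l\le CK^2\sigma^4 .$$
For small $\sigma$, both $X'$ and $\tilde X$ are therefore within $\sigma$ of $X$.

To define $\Gamma$, round the entries of $X'^{\mathsf T}X'$ to $\sigma^2\mathbb Z$ and add $(q+2)\sigma^2I$. This proves part 1.

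Replacing the $e_s$ by the $e'_s$ is a unitary change of basis in each $\mathbb C^{m_i}$. It preserves all Gram matrices, and it carries (4.5) to the same inequality for $X'_E$ and $P'_l$. Put $\tilde X_{>l}=\sum_{j>l}P_j\tilde X$. Then
$$\Sigma_l\preceq2\tilde X_{>l}^{\mathsf T}\tilde X_{>l}+3\sigma^2I\preceq2\big(\tilde X_{>l}^{\mathsf T}\tilde X_{>l}+\Sigma'_{\bar l}\big)=2\Sigma'_l .$$
Part 3 now follows from (4.2). ∎

## 5 On Gaussian approximation in adaptively chosen directions

In this section and the next, $h=(h_1,\dots,h_L)$ is conditioned on an arbitrary event of probability at least $e^{-u}$. Its law thus has relative entropy at most $u$ with respect to the Gaussian measure. Recall that $\varepsilon^2=(\kappa+u/d_1)/L$.

A *parameter* is a random pair $\theta=(X,b)\in V^q\times\mathbb R^q$. It may depend on $h$ and on auxiliary randomness, and we write $\theta(a)=X^{\mathsf T}a+b$. Let $g\in G$ and $J\in\{1,\dots,L\}$ be uniform, and let $a^\circ$ be standard Gaussian in $V$. These three are independent of each other, of $h$ and of all parameters. Put $a=gh_J$.

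**Theorem 5.1.** Let $0<\eta\le1/2$. Suppose the columns of $X$ have norm at most $2$ and $\mathbb E\|b\|\le4$. Then there is a parameter $\theta'=(X',b')$ with $\|X'-X\|_F\le\eta$, $\|b'-b\|_{\psi_2}\le\eta$ and
$$\mathrm{KL}\big(\theta'(a)\,\big\|\,\theta'(a^\circ)\big)\le C\varepsilon^2\log^3(1/\eta).$$

**Proof.** Set $\sigma=c\eta$. Enumerate the codes and take the first one that satisfies Theorem 4.2 for $X$. Let $b_0$ be the rounding of $b$ to $\sigma\mathbb Z^q$, and put $w_0=(\Gamma,b_0)$. With a fresh standard Gaussian vector $\zeta\in\mathbb R^q$, define
$$b'=b_0+(\Sigma'_{\bar l})^{1/2}\zeta .$$
The two distance bounds hold. Given $w_0$, the vector $\theta'(a^\circ)$ has law $\mathcal N(b_0,\Gamma)$.

**• Information in the words.** Write $w_{\le l}=(w_0,\dots,w_l)$. By the lattice count in Lemma A.1, a triple has a prefix-free description of length
$$C\big(1+\log i+(m_i+d_i)K\big)\le CK\kappa d_i.$$
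Hence $\mathrm{Ent}(w_l)\le C+CK\kappa\,\mathbb En_l$ for $l\ge1$. Also $\mathrm{Ent}(w_0)\le CK$, because $\Gamma$ is bounded and $\mathbb E\|b\|\le4$. The weights $\lambda_l$ are geometric, so part 2 of Theorem 4.2 gives
$$\sum_{l\ge1}\lambda_l\big(u+\mathrm{Ent}(w_{\le l})\big)\le\lambda_0(u+CK)+2\sum_{l\ge1}\lambda_l\mathrm{Ent}(w_l)\le CK^2L\varepsilon^2.\tag{5.1}$$

Let $\xi_l=(P'_lh_1,\dots,P'_lh_L)$, and let $\nu_l$ be its conditional law given $(w_{\le l},\xi_1,\dots,\xi_{l-1})$. Let $\gamma_l$ be the standard Gaussian measure on $(\operatorname{range}P'_l)^L$. Conditioning on $w_{\le l}$ raises the mean relative entropy of $h$ by their mutual information, which is at most $\mathrm{Ent}(w_{\le l})$. It also fixes the mutually orthogonal projections $P'_1,\dots,P'_l$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}(\nu_l\|\gamma_l)\le u+\mathrm{Ent}(w_{\le l}).$$

**• Representing the bias as a drift.** We regenerate the words and the $\xi_l$, with their correct joint law, in continuous time. At time $0$, draw $g,J,w_0$. At time $l-1$, draw $w_l$ from its conditional law given the earlier words and $\xi_1,\dots,\xi_{l-1}$. During $[l-1,l]$, run the process of Lemma A.2 for $\nu_l$. This gives
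$$\xi_l=\int_{l-1}^l(dW_t+v_t\,dt),\qquad\mathbb E\int_{l-1}^l\|v_t\|^2dt\le2\big(u+\mathrm{Ent}(w_{\le l})\big),\tag{5.2}$$
where $W$ is a Brownian motion in $(\operatorname{range}P_l')^L$ on this interval and $v_t$ takes values in the same space. The construction does not use $(g,J)$.

Define a martingale in $\mathbb R^q$ by $M_0=0$ and $dM_t=X_l'^{\mathsf T}g\,dW_{t,J}$ on $[l-1,l]$. On a last interval $[\bar l,T]$, with $T=\bar l+1$, let it move as an independent Brownian motion with covariance $\Sigma'_{\bar l}$. Write $Q_t\,dt$ for its quadratic covariation. On $[l-1,l]$ we have $Q_t=X_l'^{\mathsf T}X'_l$, and hence
$$\int_l^TQ_t\,dt=\Sigma'_l\qquad(0\le l\le\bar l).\tag{5.3}$$
The total remaining covariance is thus known at time $l$, although the future words are not. Since $P'_l$ commutes with $g$,
$$\theta'(a)\overset{d}{=}b_0+M_T+\sum_E\beta_E,\qquad\beta_E=X_E'^{\mathsf T}g\sum_{l\in E}\int_{l-1}^lv_{t,J}\,dt .$$

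**• Redistributing the drift.** We write each $\beta_E$ as $\int_0^TQ_tz_t^E\,dt$, and bound its cost $|z^E|_Q^2:=\int_0^T(z_t^E)^{\mathsf T}Q_tz^E_t\,dt$.

If $E$ is light, take $z^E_t=(\Sigma'_{l(E)})^{-1}\beta_E$ for $t>l(E)$, and zero earlier. By (5.3), this represents $\beta_E$ at cost $\|(\Sigma'_{l(E)})^{-1/2}\beta_E\|^2$.

If $E=\{l\}$ is heavy, put $\dot\beta_t=X_l'^{\mathsf T}gv_{t,J}$ and take
$$z^E_t=\begin{cases}0,&t\le l-1,\\(\Sigma'_{l-1})^{-1}\dot\beta_t,&l-1<t\le l,\\(\Sigma'_{l-1})^{-1}\beta_E,&t>l.\end{cases}$$
Since $X_l'^{\mathsf T}X'_l+\Sigma'_l=\Sigma'_{l-1}$, this represents $\beta_E$. By the same identity and Jensen's inequality, the cost is at most $\int_{l-1}^l\|(\Sigma'_{l-1})^{-1/2}\dot\beta_t\|^2dt$.

In both cases, (4.1) and part 3 of Theorem 4.2 give
$$\mathbb E_{g,J}|z^E|_Q^2\le\frac{18}L\sum_{l\in E}\lambda_l\int_{l-1}^l\|v_t\|^2dt .$$
The sum $z=\sum_Ez^E$ is adapted, because the mark in $w_{l+1}$ tells us at time $l$ whether a light epoch has ended. There are at most $CK$ epochs. By Cauchy–Schwarz, (5.1) and (5.2),
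$$\mathbb E|z|_Q^2\le CK^3\varepsilon^2.\tag{5.4}$$

**• From drift to entropy.** Let $\phi$ be smooth and compactly supported on $\mathbb R^q$, and set
$$F(y,\Sigma)=\log\mathbb E\,e^{\phi(y+\Sigma^{1/2}\zeta)}.$$
Then $\nabla F$ is bounded and $\partial_\Sigma F=\frac12(\nabla^2F+\nabla F\nabla F^{\mathsf T})$. Apply Itô's formula along
$$y_t=b_0+M_t+\int_0^tQ_sz_s\,ds,\qquad\Sigma(t)=\Gamma-\int_0^tQ_s\,ds.$$
We get
$$dF=\nabla F^{\mathsf T}dM_t+\big(\nabla F^{\mathsf T}Q_tz_t-\tfrac12\nabla F^{\mathsf T}Q_t\nabla F\big)dt\le\nabla F^{\mathsf T}dM_t+\tfrac12z_t^{\mathsf T}Q_tz_t\,dt .$$
At time $T$ we have $\Sigma(T)=0$ and $y_T\overset d=\theta'(a)$. Taking expectations and using Jensen's inequality,
$$\mathbb E\phi(\theta'(a))\le\mathbb EF(b_0,\Gamma)+\tfrac12\mathbb E|z|_Q^2\le\log\mathbb Ee^{\phi(\theta'(a^\circ))}+CK^3\varepsilon^2 .$$
By approximation this holds for all bounded measurable $\phi$. The variational formula for relative entropy completes the proof. ∎

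## 6 Final chaining analysis

We now prove Theorem 2.3. It suffices to establish the following claim. For every parameter $\theta_*$ that satisfies the constraints of that theorem almost surely,
$$|Z(\theta_*)|\le C\varepsilon,\qquad\text{where }Z(\theta)=\mathbb Ef(\theta(a))-\mathbb Ef(\theta(a^\circ)).\tag{6.1}$$
Indeed, suppose that with probability at least $e^{-u}$ some admissible $(X,b)$ makes the integral in Theorem 2.3 exceed $C\varepsilon$. Conditioning on this event and taking a measurable selection of such a pair contradicts (6.1). The same argument applies to negative deviations.

Define
$$d(\theta,\theta')=\max\{\operatorname{ess\,sup}\|X-X'\|_F,\ \|b-b'\|_{\psi_2}\},\qquad\eta_s=16^{-2^s}\quad(s\ge0).$$
Let $\omega_s$ be the supremum of $|Z(\theta)-Z(\vartheta)|$ over pairs with $d(\theta,\vartheta)\le\eta_s$ whose members are both within $\eta_0+\dots+\eta_s$ of $\theta_*$.

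Every parameter below is within $1/8$ of $\theta_*$. It therefore satisfies the hypotheses of Theorem 5.1, and so does the concatenation of any two. Its first $p_0$ columns have norm at least $1/2$, and $\|\theta(a^\circ)\|_{\psi_2}\le C$. Since $|\psi(y)|\le2(1+\|y\|^2)$, Lemma A.3 applies to all the test functions that we use.

For $\tau>0$, let $\chi_\tau(y)$ be the indicator that $|y_t|\le\tau$ for some $t\le p_0$. Then
$$|f(y)-f(y')|\le(1+\|y\|+\|y'\|)\|y-y'\|+|\psi(y')|\big(\chi_\tau(y')+\mathbf 1\{\|y-y'\|>\tau\}\big).\tag{6.2}$$
Suppose $d(\theta,\vartheta)\le3\eta_s$, and take $\tau=\sqrt{\eta_s}$, $y=\theta(a^\circ)$ and $y'=\vartheta(a^\circ)$. Both indicators in (6.2) then have mean at most $C\tau$. Hölder's inequality gives
$$\|f(\theta(a^\circ))-f(\vartheta(a^\circ))\|_{L^4}\le C\eta_s^{1/16}.\tag{6.3}$$

**• Passing to the next scale.** Take a pair $(\theta,\vartheta)$ from the definition of $\omega_s$. Apply Theorem 5.1 to its concatenation, with $q=2p$ and $\eta=\eta_{s+1}$, obtaining $(\theta',\vartheta')$. The relative entropy is at most $C8^s\varepsilon^2$. Apply Lemma A.3 to the function $(y,y')\mapsto f(y)-f(y')$, and use (6.3). Since $(\theta,\theta')$ and $(\vartheta,\vartheta')$ are admissible pairs for $\omega_{s+1}$, we obtain
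$$\omega_s\le2\omega_{s+1}+C\big(8^{s/2}\eta_s^{1/16}\varepsilon+8^s\varepsilon^2\big).\tag{6.4}$$

**• The last scale.** We also need the direct bound
$$\omega_s\le C\big(\eta_s^{1/16}+8^s\varepsilon^2\big).\tag{6.5}$$
Keep $\theta'$ as above. Put $y'=\theta'(a)$, and let $y$ be either $\theta(a)$ or $\vartheta(a)$. By Lemma A.4,
$$\mathbb E\|y-y'\|^2\le C\eta_s^2,\qquad\mathbb E\big(\|y\|^2+\|y'\|^2\big)\le C.$$
Use (6.2) with $\tau=\sqrt{\eta_s}$, and split the last term according to whether $|\psi(y')|\le1/\tau$. This gives
$$\mathbb E|f(y)-f(y')|\le C\eta_s+C\tau^{-3}\eta_s^2+\mathbb E\phi(y'),\qquad\phi=|\psi|\big(\chi_\tau+\mathbf 1\{|\psi|>1/\tau\}\big).$$
As in (6.3), $\|\phi(\theta'(a^\circ))\|_{L^4}\le C\eta_s^{1/16}$. Lemma A.3 then bounds $\mathbb E\phi(y')$ by the right side of (6.5). The Gaussian terms in $Z$ are controlled by (6.3), so (6.5) follows.

**• Summation.** Let $s_*$ be the first index with $\eta_{s_*}\le\varepsilon^{32}$, so that $2^{s_*}\le C\log(e/\varepsilon)$. Iterate (6.4) up to $s_*$ and finish with (6.5):
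$$\omega_0\le C\varepsilon\sum_{s\ge0}2^s8^{s/2}\eta_s^{1/16}+C\,16^{s_*}\varepsilon^2\le C\varepsilon+C\varepsilon^2\log^4(e/\varepsilon)\le C\varepsilon .$$
Finally, apply Theorem 5.1 to $\theta_*$ with $\eta=\eta_0$. Lemma A.3 gives $|Z(\theta_*')|\le C\varepsilon$, while $|Z(\theta_*)-Z(\theta_*')|\le\omega_0$. This proves (6.1) and Theorem 2.3. ∎

For the upper bounds in Theorem 2.2, observe that
$$\mathbf 1\{\operatorname{sgn}y_1\ne\operatorname{sgn}y_2\}=\mathbf 1\{y_1\ge0\}+\mathbf 1\{y_2\ge0\}-2\cdot\mathbf 1\{y_1\ge0,\ y_2\ge0\}.$$
All three terms are covered by $p=p_0=2$ and $\psi=1$, because columns may repeat. The choice $p_0=0$, $\psi(y)=y^2$ bounds $\Delta_{\rm lin}$. When $\varepsilon>1$, the bounds on $\Delta$ and $\min\{1,\Delta_{\rm lin}\}$ are trivial. Integrating the tails gives the bounds in expectation.

## 7 Lower bounds

### 7.1 Finalizing the Proof of Theorem 2.2

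We return to $\mathbb R^n$. Each $\pi_i$ arises from a real irreducible representation of dimension at most $2d_i$ and multiplicity at least $m_i/2$. Each real irreducible representation accounts for at most two indices $i$.

Suppose $\kappa\ge32$, and let $i$ attain the maximum in Definition 2.1. Then $m_i\ge\kappa d_i/4$ or $\log i\ge\kappa d_i/4$. Below, $\chi_D$ denotes the length of a standard Gaussian vector in $\mathbb R^D$.

**• Large multiplicity.** In the first case, $\mathbb R^n$ contains an invariant subspace $\mathbb R^{d\times m}$ on which $G$ acts from the left, with $m\ge\kappa d/16\ge2$. Stack the corresponding components of the generators into a standard Gaussian matrix $H\in\mathbb R^{Ld\times m}$, with columns $H_1,\dots,H_m$.

Let $v$ be the first basis vector of $\mathbb R^m$. Let $v'$ be the unit vector in the direction of $(0,\langle H_1,H_2\rangle,\dots,\langle H_1,H_m\rangle)$. Both depend only on $H^{\mathsf T}H$. For a unit vector $e\in\mathbb R^d$, consider the orthogonal points $x=ev^{\mathsf T}$ and $x'=ev'^{\mathsf T}$.

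The inner products of a given row with $x,x'$ are the inner products of $Hv,Hv'$ with a deterministic unit vector of $\mathbb R^{Ld}$. The law of $H$ is invariant under left rotations. Given $H^{\mathsf T}H$, the expected fraction of rows separating $x$ and $x'$ is therefore $\operatorname{ang}(Hv,Hv')$.

The component of $Hv'$ along $H_1$ is distributed as $\chi_{m-1}$, and the orthogonal component has length distributed as an independent $\chi_{Ld-1}$. Consequently,
$$\mathbb E\Delta\ge\frac1\pi\,\mathbb E\frac{\chi_{m-1}}{\sqrt{\chi_{m-1}^2+\chi_{Ld-1}^2}}\ge c\min\Big\{1,\sqrt{\frac m{Ld}}\Big\}.$$
Averaging $\int\langle a,x\rangle\langle a,x'\rangle\,d\mu$ over $e$ in an orthonormal basis gives $\Delta_{\rm lin}\ge\langle Hv,Hv'\rangle/(Ld)$. This is at least $c\sqrt{m/(Ld)}$ with constant probability.

**• Many representations.** In the second case, there are $M\ge i/(4d_i)$ orthogonal real irreducible subspaces of a common dimension $d\le2d_i$. Here $\log M\ge\kappa d/16$. Put $D=Ld$. The components of the generators in these subspaces form independent standard Gaussian vectors $H_1,\dots,H_M\in\mathbb R^D$.

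The density of $\chi_D$ gives $\mathbb P(\chi_D\ge\sqrt D+t)\ge ce^{-Ct^2}$ for $t\ge0$. Hence, with constant probability,
$$\min_s\|H_s\|\le\sqrt D,\qquad\max_s\|H_s\|\ge\sqrt D+c\sqrt{\log M}.$$
Let $\rho$ be the ratio of the maximum to the minimum. Fix a unit vector in each subspace, and let $x$ and $y$ be those for the maximum and the minimum. By Schur's lemma, $\int\langle a,x\rangle^2d\mu=\max_s\|H_s\|^2/D$. This gives the lower bound for $\Delta_{\rm lin}$.

Up to a null event, a row separates the orthogonal points $(x\pm y)/\sqrt2$ exactly when $|\langle a,y\rangle|>|\langle a,x\rangle|$. Given the norms $\|H_s\|$, this has probability $\mathbb P(|\zeta'|>\rho|\zeta|)$, where $\zeta,\zeta'$ are coordinates of independent uniform points of $\sqrt D\,\mathbb S^{D-1}$. For $D=1$ the probability is zero. For $D\ge2$ the density of $|\zeta|$ is at least $c$ on $[0,1]$, so the probability is at most $\frac12-c\min\{1,\rho-1\}$. Thus $\mathbb E\Delta\ge c\min\{1,\sqrt{\kappa/L}\}$.

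It remains to treat a regular action with $\kappa<32$. Only boundedly many indices have $d_i\le3$, so a sufficiently large group has some $m_i=d_i\ge4$. The argument for large multiplicity then applies, with $m\ge\max\{2,d/4\}$. ∎

### 7.2 Proof of Theorem 2.5

Write $\frac2\pi\arcsin t=\sum_l\alpha_lt^l$. The coefficients are nonnegative, sum to one, and satisfy $\alpha_l\asymp l^{-3/2}$ for odd $l$. Distortion $\delta$ means that
$$\Big|k^{-1}\langle\Phi(x),\Phi(y)\rangle-\sum_l\alpha_l\langle x,y\rangle^l\Big|\le2\delta.\tag{7.1}$$

**• The term $n$.** Choose $e^{cn}$ unit vectors $x_\nu$, supported on the first $\lfloor n/2\rfloor$ coordinates, with pairwise inner products at most $1/2$ in absolute value. Let $e$ be uniform among the remaining basis vectors, and let $\varphi$ be uniform on $[0,2\pi]$. Let $j$ be the least odd integer above $\log_2(1/\delta)$, and put
$$v_\nu=k^{-1/2}\,\mathbb E\big[\cos(j\varphi)\,\Phi(x_\nu\cos\varphi+e\sin\varphi)\big]\in\mathbb R^k .$$
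Two independent copies of $e$ coincide with probability at most $2/n$. By (7.1),
$$\langle v_\nu,v_{\nu'}\rangle=\sum_l\alpha_l\,p_l^2\,\langle x_\nu,x_{\nu'}\rangle^l+O(\delta),\qquad p_l=\mathbb E[\cos(j\varphi)\cos^l\varphi].$$
Here $p_l$ is the probability that a simple random walk is at $j$ after $l$ steps. It vanishes for $l<j$, and it is at least $c/j$ for odd $l\in[j^2,2j^2]$. Hence $\|v_\nu\|^2\ge cj^{-3}$, while the other inner products are $O(\delta)$. Lemma A.5 gives
$$k\ge cn\delta^{-2}\log^{-7}(1/\delta).$$

**• The term $B\log B$.** We may assume that $B\log B>n$, so that $\delta\ge B^{-1/2}$. For each integer $\nu$ with $B/8+1<\nu<B/4$, let $x_\nu$ be supported on the first block, with entries
$$x_\nu(t)=B^{-1/2}\Big(\cos\frac{2\pi\nu t}B+\cos\frac{2\pi(2\nu-1)t}B\Big).$$
All these frequencies are distinct, so $\langle x_\nu,s_tx_{\nu'}\rangle=0$ for $\nu\ne\nu'$. The function $r_\nu(t)=\langle x_\nu,s_tx_\nu\rangle$ has Fourier coefficients $1/4$ at $\pm\nu$ and $\pm(2\nu-1)$, and zero elsewhere.

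View $\Phi(x)$ as a $B\times L$ array with rows $\Phi(x)_t$, and define
$$\hat\Phi(x)=\frac1{B\sqrt L}\sum_t\Phi(x)_t\,e^{-2\pi\mathrm it/B}\in\mathbb C^L .$$
By equivariance, the Hermitian inner product of $\hat\Phi(x)$ and $\hat\Phi(y)$ is, up to conjugation, the Fourier coefficient at frequency $1$ of $t\mapsto k^{-1}\langle\Phi(x),\Phi(s_ty)\rangle$. So (7.1) gives
$$|\langle\hat\Phi(x_\nu),\hat\Phi(x_{\nu'})\rangle|\le2\delta\qquad(\nu\ne\nu').$$

All powers of $r_\nu$ have nonnegative Fourier coefficients. Since $\nu+\nu-(2\nu-1)=1$, the coefficient of $r_\nu^3$ at frequency $1$ is at least $3/64$. Therefore
$$\|\hat\Phi(x_\nu)\|^2\ge3\alpha_3/64-2\delta\ge c.$$
We have found at least $B/9$ vectors in $\mathbb R^{2L}$ whose normalized inner products are $O(\delta)$. Lemma A.5 gives $L\ge c\delta^{-2}\log B/\log(1/\delta)$. Multiplying by $B$ completes the proof. ∎

## A Standard results

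**Lemma A.1 (Rounding).** Every complex $s\times t$ matrix is within $C\sqrt{s+t}$, in spectral norm, of a matrix with entries in $\mathbb Z[\mathrm i]$. For $R\ge1$, at most $(CR)^{2s}$ points of $\mathbb Z[\mathrm i]^s$ have norm at most $R\sqrt s$.

**Proof.** Round each real and imaginary part to a neighboring integer, independently and without bias. A matrix with independent, centered, bounded entries has norm $O(\sqrt{s+t})$ with positive probability [17, Theorem 4.4.5]. The count follows by comparing volumes. ∎

**Lemma A.2 (Föllmer's drift; see [11]).** Let $\nu$ be a probability measure on a Euclidean space with $\mathrm{KL}(\nu\|\gamma)<\infty$. Reweight Wiener measure by $\frac{d\nu}{d\gamma}(\omega_1)$. Under the new measure, $\omega_1\sim\nu$ and $\omega_t=W_t+\int_0^tv_s\,ds$, where $W$ is a Brownian motion, $v$ is adapted, and
$$\mathbb E\int_0^1\|v_t\|^2dt=2\,\mathrm{KL}(\nu\|\gamma).$$

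**Lemma A.3.** Suppose $\mathrm{KL}(Y\|Y^\circ)\le\mathcal E$ and $\mathbb E\exp(|\phi(Y^\circ)|/C_0)\le2$. Then, with $C$ depending only on $C_0$,
$$|\mathbb E\phi(Y)-\mathbb E\phi(Y^\circ)|\le C\big(\sqrt{\mathcal E}\,\|\phi(Y^\circ)\|_{L^4}+\mathcal E\big).$$

**Proof.** Use the variational formula, the inequality $e^s\le1+s+s^2e^{|s|}$, and Cauchy–Schwarz. For $|t|\le1/(2C_0)$ they give
$$t\,\mathbb E\phi(Y)\le\mathcal E+\log\mathbb Ee^{t\phi(Y^\circ)}\le\mathcal E+t\,\mathbb E\phi(Y^\circ)+2t^2\|\phi(Y^\circ)\|_{L^4}^2 .$$
Optimize over $t$ of either sign. ∎

**Lemma A.4.** Let $\Lambda=\sup_{x\in V,\,\|x\|\le1}\int\langle a,x\rangle^2d\mu$. If $\varepsilon\le1$, then $\mathbb E\Lambda\le C$ under the conditioned law of Section 5.

**Proof.** Stack the $i$th components of the generators into $H_i\in\mathbb C^{Ld_i\times m_i}$. By (4.1), $\Lambda\le\max_i\|H_i\|^2/(Ld_i)$. Before conditioning,
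$$\|H_i\|^2\le C(Ld_i+m_i+\log i+u+s)$$
except with probability $i^{-2}e^{-u-s}$ [17, Theorem 4.4.5]. After a union bound and conditioning, $\Lambda\le C(1+\varepsilon^2+s)$ except with probability $2e^{-s}$. Integrate over $s$. ∎

**Lemma A.5 (Alon [1]).** Suppose $M$ unit vectors in $\mathbb R^k$ have pairwise inner products at most $\alpha$ in absolute value, where $M^{-1/2}\le\alpha<1/2$. Then
$$k\ge\frac{c\log M}{\alpha^2\log(1/\alpha)}.$$
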